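# Smoothed Hinge Methods for Multi-Distribution Learning with a Near-Optimal Number of Sampling Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-distribution learning (MDL) asks for one predictor whose worst error over $k$ distributions is within $\epsilon$ of the best in a class of VC dimension $d$. Adaptive sampling lowers its cost from $\tilde O(dk/\epsilon^2)$ to $\tilde O((d+k)/\epsilon^2)$ examples. We study how many rounds of sampling this saving requires in the agnostic setting. Existing results leave two gaps: (1) sample-optimal learners use $\tilde O(\min\{\sqrt k,\epsilon^{-2}\})$ rounds; (2) polynomial lower bounds cover only a restricted family of algorithms. We close both up to logarithmic factors. (i) Using a smoothed hinge objective, we give an $r$-round learner that draws $\tilde O((d+k+dk/r^3)/\epsilon^2)$ examples. The last term disappears once $r$ reaches $\tilde O(1/\epsilon)$. (ii) We prove a matching lower bound for every learner with $r\le 1/(32\epsilon)$ rounds. The **round complexity of sample-optimal agnostic MDL** is therefore $\tilde\Theta(\min\{d^{1/3},k^{1/3},1/\epsilon\})$. The same method applies to learning under multiple error constraints.

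## 1 Introduction

We study the agnostic *multi-distribution learning* problem

$$
\mathrm{OPT}:=\inf_{h\in\mathcal H}\ \max_{i\in[k]}\ L_i(h),\qquad L_i(h):=\Pr_{(x,y)\sim\mathcal D_i}[h(x)\ne y], \tag{1}
$$

where $\mathcal H$ is a class of binary classifiers and $\mathcal D_1,\dots,\mathcal D_k$ are unknown distributions from which examples can be requested.

Problem (1) models collaborative learning [2] and group distributionally robust optimization [10]. Its sample complexity is $\tilde\Theta((d+k)/\epsilon^2)$ [3, 5]. Learners attaining this bound repeatedly inspect their data to decide which distributions to sample next, so they need many separate rounds of data collection. Haghtalab, Montasser and Qiao [7] reduced the number of rounds to $\tilde O(\sqrt k)$. They proved polynomial lower bounds for an optimization framework that captures most known algorithms. To our knowledge, it has remained open whether general learners need polynomially many rounds, and whether $\sqrt k$ is the right order.

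**Table 1.** Results for agnostic MDL with VC classes. Logarithmic factors are omitted.

| Result | Rounds | Examples |
|---|---|---|
| Uniform sampling | $1$ | $dk/\epsilon^2$ |
| Zhang et al. [5] | $1/\epsilon^{2}$ | $(d+k)/\epsilon^2$ |
| Haghtalab et al. [7] | $\sqrt k$ | $(d+k)/\epsilon^2$ |
| **Upper bound (Theorem 4.3)** | any $r$ | $(d+k+dk/r^3)/\epsilon^2$ |
| **Upper bound (Theorem 4.3)** | $\min\{d^{1/3},k^{1/3},1/\epsilon\}$ | $(d+k)/\epsilon^2$ |
| **Lower bound (Corollary 4.5)** | $r\le 1/(32\epsilon)$ | $(d+k+dk/r^3)/\epsilon^2$ |

**Novelty.** Our starting point is the *outer smoothing* of Chen, Wang, Yang, Lin and Yang [1]. They replace the hinge penalty of each expectation constraint by its Moreau envelope in order to speed up stochastic gradient methods. We use the same objective for a statistical purpose. Each distribution receives its own smoothing parameter, inversely proportional to its sample size. The smoothed penalty is then $\tilde O(d)$ for every hypothesis that looks feasible on the data, so it acts as a budget for overfitting.

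Our learner *maximizes* this penalty on a second sample, over the empirically feasible hypotheses. When a distribution suffers too much error, the learner deletes its term from the objective. The next maximizer spends almost all of the available budget elsewhere. This protects the deleted distribution before any new data arrive.

**Contributions and Significance.** We prove two main results. The first is an $r$-round learner for arbitrary VC classes. At near-optimal sample size, it improves the round count from $\sqrt k$ to $\min\{d,k\}^{1/3}$ and from $\epsilon^{-2}$ to $\tilde O(\epsilon^{-1})$. The second is an information-theoretic lower bound that holds even for finite classes and improper learners. It rules out sample-optimal learning in polylogarithmically many rounds. Together they reveal a transition at $r\approx1/\epsilon$, where the term $dk/(r^3\epsilon^2)$ vanishes.

## 2 Related work

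**Multi-distribution learning.** Blum et al. [2] introduced collaborative PAC learning, and [8, 9] improved its sample bounds. Haghtalab, Jordan and Zhao [3] treated the agnostic problem for finite classes. The question for VC classes was posed in [4] and answered by Zhang et al. [5] and, up to subpolynomial factors, by Peng [6]. We borrow two devices from this literature: doubling the attention paid to poorly served distributions [2], and reusing samples whose sizes only grow [5, 7].

**Smoothing techniques.** The smoothed hinge is an instance of Nesterov's smoothing [11], and we follow its use for many expectation constraints in [1]. Our analysis balances an averaging argument against a bounded quadratic potential. This resembles the width reduction of Christiano et al. [12], which also yields a cube root. Maximizing the disagreement between two samples appears as a complexity estimate in [13]. Here the maximizer itself becomes part of the predictor.

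**Lower bounds on adaptivity.** In the realizable case, [7] shows that the $r$-round sample complexity scales approximately as $dk^{\Theta(1/r)}/\epsilon$, so logarithmically many rounds suffice there. Our hard instance follows the hidden-chain pattern of parallel optimization [14] and pointer chasing [15]. Each link depends on all earlier secrets, as in a tree code [16].

## 3 Preliminaries

Labels lie in $\{-1,1\}$. Write $\ell(h,(x,y))=\mathbf 1\{h(x)\ne y\}$ and $[a]_+=\max\{a,0\}$. For a mixture $\pi$ over $\mathcal H$, let $L_i(\pi)=\mathbb E_{h\sim\pi}L_i(h)$. We take $\epsilon,\delta\in(0,1/3]$. The notation $\tilde O,\tilde\Theta$ hides polylogarithmic factors in $d,k,1/\epsilon,1/\delta$.

**Definition 3.1.** An *$r$-round learner with $N$ examples* makes $r$ requests. Each specifies a number of fresh examples from every distribution, and may depend on a random seed and on the examples of earlier rounds. The total requested never exceeds $N$. The learner is *$(\epsilon,\delta)$-accurate* if, on every instance, its output satisfies $\max_iL_i(\pi)\le\mathrm{OPT}+\epsilon$ with probability at least $1-\delta$.

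**Assumption 3.2.** The class $\mathcal H$ is countable and has VC dimension at most $d$, where $d\ge1$.

**Remark:** Countability only avoids measurability questions. Ties between hypotheses are broken by a fixed enumeration.

We use one earlier result on MDL, and only in Corollary 4.5. For $\epsilon,\delta$ below an absolute constant, $(\epsilon,\delta)$-accurate learning requires $\Omega((d+k)/\epsilon^2)$ examples in the worst case, regardless of the number of rounds [3].

## 4 Smoothing of Multi-Distribution Learning

We begin with a feasibility problem. Given targets $v_1,\dots,v_k\in[0,1]$ that some hypothesis meets, we seek a mixture that nearly meets them. Set

$$
\alpha=\frac{\epsilon}{100\log_2(2d+2)},\qquad \Lambda=C_0\ln\frac{dk}{\alpha\delta},\qquad B=8d\Lambda .
$$

For a number of rounds $1\le R\le\lceil1/\alpha\rceil$, set

$$
n=\Big\lceil\frac{8\Lambda}{\alpha^2}+\mathbf 1\{R\alpha<1\}\frac{16B}{R^3\alpha^2}\Big\rceil,\quad
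\bar n=n+\Big\lfloor\frac{2B}{\alpha^2}\Big\rfloor,\quad
S=\Big\lceil\frac{2\Lambda}{R\alpha^2}\Big\rceil,\quad T=RS,\quad\theta=T\alpha. \tag{2}
$$

Since $\bar n,T=O(d\Lambda/\alpha^2)$, a sufficiently large absolute constant $C_0$ ensures

$$
e^\Lambda\ge\max\{2k\bar n+1,\ 3kT+1,\ 18k/\delta\}. \tag{3}
$$

Each distribution has an i.i.d. *training stream*. Let $\hat L_i^a$ be the empirical error on its first $a$ examples. For sample sizes $\mathbf n=(n_1,\dots,n_k)$, define the empirically feasible set

$$
\mathcal V(\mathbf n)=\{h\in\mathcal H:\ \hat L_i^a(h)\le v_i+\alpha\ \text{ for all } i \text{ and all } n\le a\le n_i\}.
$$

This set shrinks as the sample sizes grow.

The inner functions are $g_i(h)=L_i(h)-v_i-2\alpha$. As in [1], the outer function is the Moreau envelope of the hinge $\rho[\cdot]_+$:

$$
f_\lambda(g)=\max_{y\in[0,\rho]}\{yg-\lambda y^2/2\}.
$$

We take $\rho\ge1/\lambda$, so that $f_\lambda(g)=[g]_+^2/(2\lambda)$ on the relevant range $g\le1$. The choice $\lambda_i=1/(2n_i)$ gives

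$$
F_{\mathbf n}(h):=\sum_{i=1}^kf_{\lambda_i}(g_i(h))=\sum_{i=1}^k n_i[g_i(h)]_+^2 .
$$

**Proposition 4.1.** With probability at least $1-6e^{-\Lambda}$, we have $F_{\mathbf n}(h)\le B$ simultaneously for all $\mathbf n\in\{n,\dots,\bar n\}^k$ and all $h\in\mathcal V(\mathbf n)$.

**Remark:** The proof is in Appendix A. Applying a VC bound to each distribution separately would only give $\tilde O(dk)$.

### 4.1 A Method with Few Rounds

We first explain the method informally. An arbitrary member of $\mathcal V(\mathbf n)$ may spend the whole budget on one distribution, where its violation is then $\sqrt{B/n}$. Averaging over $R$ rounds can absorb violations of order $R\alpha$. This suggests taking $n\approx B/(R\alpha)^2$, which leads to $\sqrt k$ rounds.

To save another factor of $R$, draw an independent *probe sample* of $n$ examples from each distribution, with empirical error $\tilde L_i$. For a set $A\subseteq[k]$ of active indices, let

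$$
\tilde g_i(h)=\tilde L_i(h)-v_i-3\alpha,\qquad \Psi_A(h)=\sum_{i\in A}n[\tilde g_i(h)]_+^2 .
$$

Algorithm 1, called SHARE (smoothed hinge ascent with retirement), repeatedly maximizes $\Psi_A$. The maximum is attained because $\Psi_A$ takes finitely many values. It can only decrease during the run, so it drops by $O(B/R)$ in a typical round. That drop bounds the penalty on every index retired from $A$ in the round.

> **Algorithm 1: SHARE**
>
> **Input:** targets $v_1,\dots,v_k$ and the parameters (2).
>
> Set $A=[k]$, and $a_i=n$, $G_i=0$ for all $i$. The first request includes, for each $i$, the probe sample and two validation streams of $T$ examples. Each validation example is inspected at most once.
>
> **For** $t=1,\dots,R$:
>
> 1. Set $n_i=a_i+Rn\cdot\mathbf 1\{i\notin A\}$. Abort if $\sum_i(n_i-n)>2B/\alpha^2$.
> 2. Make one request that extends training stream $i$ to length $n_i$, for all $i$. Set $\mathcal V_t=\mathcal V(\mathbf n)$, and abort if it is empty.
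> 3. Set all $Y_i=0$. **For** $j=1,\dots,S$:
>    - Choose $h_{t,j}\in\arg\max_{h\in\mathcal V_t}\Psi_A(h)$.
>    - For each $i\in[k]$, add $\ell(h_{t,j},z)-v_i-2\alpha$ to $Y_i$, where $z$ is the next example of its first validation stream.
>    - *Retire* every $i\in A$ with $Y_i\ge2\theta$ by deleting it from $A$.
> 4. If $\max_iY_i\le7\theta$, *accept* the round and, for each $i\in[k]$:
>    - Add $\sum_{j=1}^S(\ell(h_{t,j},z_j)-v_i-2\alpha)$ to $G_i$, using the next $S$ examples of its second validation stream.
>    - If $G_i\ge2\theta$, double $a_i$ and reset $G_i=0$.
>
> **Output:** the uniform mixture of the $h_{t,j}$ from accepted rounds. Abort if there are none.

**Theorem 4.2.** Under Assumption 3.2, SHARE uses at most $R$ rounds and

$$
O\Big(\frac{\Lambda}{\alpha^2}\Big(d+k+\mathbf 1\{R\alpha<1\}\frac{dk}{R^3}\Big)\Big)
$$

examples. If some $h^*\in\mathcal H$ has $L_i(h^*)\le v_i$ for all $i$, then with probability at least $1-\delta$ SHARE outputs a mixture $\pi$ with $L_i(\pi)\le v_i+\epsilon/4$ for all $i$.

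Bisection on a common target removes the need to know $\mathrm{OPT}$.

**Theorem 4.3.** Under Assumption 3.2, for every $r\ge1$ there is an $(\epsilon,\delta)$-accurate $r$-round learner with

$$
\tilde O\Big(\frac{d+k}{\epsilon^2}+\frac{dk}{r^3\epsilon^2}\Big)
$$

examples. If $r\ge C_1\epsilon^{-1}\ln(2d)\ln(1/\epsilon)$, where $C_1$ is an absolute constant, then $\tilde O((d+k)/\epsilon^2)$ examples suffice.

Both theorems are proved in Appendix B.

### 4.2 A Matching Lower Bound

The next theorem permits any randomized classifier as output, including classifiers unrelated to $\mathcal H$.

**Theorem 4.4.** Let $1\le r\le1/(32\epsilon)$, $d\ge60r^3$ and $k\ge2r$. There is a class with $|\mathcal H|\le2^d$ for which every $(\epsilon,1/3)$-accurate $r$-round learner needs

$$
N\ge2^{-19}\frac{dk}{r^3\epsilon^2}
$$

examples.

**Corollary 4.5.** Let $\delta$ be a sufficiently small constant, and let $\epsilon$ be below an absolute constant.

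1. For $r\le1/(32\epsilon)$, the worst-case sample complexity of $r$-round agnostic MDL is $\tilde\Theta((d+k+dk/r^3)/\epsilon^2)$.
2. For $\kappa\ge1$, learning with $\kappa(d+k)/\epsilon^2$ examples requires $\Omega(\min\{(d/\kappa)^{1/3},(k/\kappa)^{1/3},1/\epsilon\})$ rounds in the worst case. Hence $\tilde\Theta(\min\{d^{1/3},k^{1/3},1/\epsilon\})$ rounds are necessary and sufficient for sample complexity $\tilde O((d+k)/\epsilon^2)$.

The proofs are in Appendix C.

## 5 Learning with Inequality Constraints

Because SHARE allows unequal targets, it also handles

$$
\mathrm{OPT}_c:=\inf_{h\in\mathcal H}\{L_1(h):\ L_i(h)\le v_i,\ i=2,\dots,k\}. \tag{4}
$$

Examples include Neyman–Pearson classification and the zero-one version of the non-forgetting constraints in [1], where $v_i$ is an old model's error on a protected task.

**Theorem 5.1.** Suppose Assumption 3.2 holds and (4) is feasible. Within the round and sample bounds of Theorem 4.3, one can find a mixture $\pi$ that, with probability at least $1-\delta$, satisfies $L_1(\pi)\le\mathrm{OPT}_c+\epsilon$ and $L_i(\pi)\le v_i+\epsilon$ for all $i\ge2$.

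The proof is in Appendix B.4. It needs no constraint qualification.

## 6 Conclusions and Discussion

We have determined the round complexity of sample-optimal agnostic MDL up to logarithmic factors, together with the sample cost of using fewer rounds. Two limitations remain. First, SHARE optimizes a nonlinear objective over $\mathcal H$, and we do not claim that it is efficient given only an empirical risk minimization oracle. Second, our bounds locate the transition near $r=1/\epsilon$ within a polylogarithmic factor, but do not determine the sample complexity inside that window.

## References

[1] X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. *NeurIPS*, 2025. arXiv:2506.02504.

[2] A. Blum, N. Haghtalab, A. Procaccia, M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

[3] N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: Learning optimally from multiple distributions. *NeurIPS*, 2022.

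[4] P. Awasthi, N. Haghtalab, E. Zhao. Open problem: The sample complexity of multi-distribution learning for VC classes. *COLT*, 2023.

[5] Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. *COLT*, 2024.

[6] B. Peng. The sample complexity of multi-distribution learning. *COLT*, 2024.

[7] N. Haghtalab, O. Montasser, M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. *NeurIPS*, 2025.

[8] J. Chen, Q. Zhang, Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.

[9] H. Nguyen, L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.

[10] S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks. *ICLR*, 2020.

[11] Y. Nesterov. Smooth minimization of non-smooth functions. *Mathematical Programming*, 2005.

[12] P. Christiano, J. Kelner, A. Mądry, D. Spielman, S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. *STOC*, 2011.

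[13] P. Bartlett, S. Boucheron, G. Lugosi. Model selection and error estimation. *Machine Learning*, 2002.

[14] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

[15] N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

[16] L. Schulman. Coding for interactive communication. *IEEE Transactions on Information Theory*, 1996.

## A Proofs of Technical Lemmas

**Lemma A.1.** With probability at least $1-6e^{-\Lambda}$, all $h\in\mathcal H$ and all $\mathbf n\in\{n,\dots,\bar n\}^k$ satisfy

$$
\sum_i n_i\big[|\hat L_i^{n_i}(h)-L_i(h)|-\alpha\big]_+^2\le B .
$$

*Proof.* Draw independent copies of the streams, with empirical errors $\check L_i^a$, and put

$$
X_i(h)=\max_{n\le a\le\bar n}a\big[|\hat L_i^a(h)-\check L_i^a(h)|-\alpha/2\big]_+^2 .
$$

Suppose the original streams admit a violating pair $(h,\mathbf n)$, and fix one. By Hoeffding's inequality, the copies satisfy $|\check L_i^{n_i}(h)-L_i(h)|\le\alpha/2$ for all $i$ with probability at least $1-2ke^{-n\alpha^2/2}\ge1/2$. In that case $\sum_iX_i(h)>B$. The failure probability is therefore at most $2\Pr[\exists h:\sum_iX_i(h)>B]$.

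Swap each example with its copy independently with probability $1/2$, which preserves the joint law, and condition on the pairs. For fixed $h$, the variables $X_i(h)$ are independent. For $x\ge0$, Hoeffding's inequality, (2) and (3) give

$$
\Pr[X_i(h)>x]\le\sum_{a=n}^{\bar n}2e^{-a(\alpha/2+\sqrt{x/a})^2/2}\le2\bar ne^{-n\alpha^2/8}e^{-x/2}\le\frac{e^{-x/2}}k .
$$

Integrating yields $\mathbb Ee^{X_i(h)/4}\le1+1/k$. Hence $\Pr[\sum_iX_i(h)>B]\le e^{1-B/4}$.

By Sauer's lemma, $\mathcal H$ has at most $(2k\bar n+1)^d\le e^{d\Lambda}$ patterns on these examples. The failure probability is at most $2e^{1+d\Lambda-2d\Lambda}\le6e^{-\Lambda}$. ∎

*Proof of Proposition 4.1.* Every $h\in\mathcal V(\mathbf n)$ satisfies $g_i(h)\le L_i(h)-\hat L_i^{n_i}(h)-\alpha$. Apply Lemma A.1. ∎

## B Analysis of SHARE

Assume that $h^*$ meets the targets. Let $\mathcal E$ be the event that the following all hold.

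- **(E1)** The conclusion of Proposition 4.1 holds.
- **(E2)** For all $h$, $\sum_in[|\tilde L_i(h)-L_i(h)|-\alpha]_+^2\le B$.
- **(E3)** We have $h^*\in\mathcal V(\bar n,\dots,\bar n)$.
- **(E4)** For each $i$ and each of its validation streams, the sum of $\ell(h,z)-L_i(h)$ over any consecutive evaluations has absolute value at most $\theta$.

By Lemma A.1, each of (E1) and (E2) fails with probability at most $6e^{-\Lambda}$. Event (E3) fails with probability at most $k\bar ne^{-2n\alpha^2}\le e^{-\Lambda}$.

For (E4), both the hypothesis and the decision to evaluate it are fixed before the validation example is inspected. The summands are thus martingale differences, each with range of length one. By the maximal Azuma–Hoeffding inequality, some partial sum in a given stream exceeds $\theta/2$ in absolute value with probability at most $2e^{-T\alpha^2/2}\le2e^{-\Lambda}$. Altogether,

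$$
\Pr[\mathcal E^c]\le(13+4k)e^{-\Lambda}. \tag{5}
$$

### B.1 Growth of the Sample Sizes

For each $i$, divide the accepted rounds into *epochs*, ending an epoch whenever $G_i$ is reset. Throughout an epoch $a_i$ is constant and $n_i\ge a_i$.

**Lemma B.1.** On $\mathcal E$, the algorithm never aborts in Steps 1–2. It makes at most $d$ retirements and at most $d$ doublings in total. Each index has at most $\log_2(2d+2)$ epochs.

*Proof.* Consider the rounds completed so far. Their sample sizes passed the test in Step 1, so (E1) applies to every hypothesis computed.

If $i$ retires at step $j$ of round $t$, then (E4) gives $\sum_{j'\le j}g_i(h_{t,j'})\ge\theta$. By Cauchy–Schwarz,

$$
\sum_{j'=1}^S n_i[g_i(h_{t,j'})]_+^2\ge n\theta^2/S .
$$

The left side, summed over all $i$, is at most $SB$. Thus at most $B/(nR^2\alpha^2)$ indices retire per round, and at most $B/(nR\alpha^2)$ retire in total. Each adds $Rn$ to $\sum_in_i$, so retirements add at most $B/\alpha^2$.

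If an epoch of $i$ ends in a doubling, then (E4) gives $\sum g_i(h_{t,j})\ge\theta$ over its at most $T$ steps. Over these steps,

$$
\sum n_i[g_i(h_{t,j})]_+^2\ge a_i\theta^2/T=a_iT\alpha^2 .
$$

The left sides, summed over all indices and epochs, total at most $TB$. The doubling adds $a_i$, so all doublings together add at most $B/\alpha^2$.

The next test in Step 1 therefore passes, and (E3) shows that the next feasible set is nonempty. Finally, $B/(n\alpha^2)\le d$ and each doubling adds at least $n$. This bounds the numbers of retirements and doublings. It also gives $a_i\le(d+1)n$, which bounds the number of epochs. ∎

### B.2 Generalization after Retirement

Put $\gamma=R\alpha=\theta/S$. If $i$ retires at step $j$ of round $t$, define

$$
e_i=\frac1S\sum_{j'=j+1}^S\big(L_i(h_{t,j'})-\tilde L_i(h_{t,j'})\big).
$$

**Lemma B.2.** Suppose $\gamma<1$. The probability that $\mathcal E$ holds and at least $R/4$ retired indices have $e_i>\gamma$ is at most $e^{-\Lambda}$.

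*Proof.* A *marked schedule* is a list of at most $2d$ events. Each event is a doubling, a marked retirement or an unmarked retirement, together with its index and the step after which it occurs. No index retires twice, and exactly $\lceil R/4\rceil$ retirements are marked. There are at most $(3kT+1)^{2d}\le e^{B/4}$ marked schedules.

Fix one. It prescribes the sample sizes and the active set at every step. Define the hypotheses $h_{t,j}$ by the maximization in Step 3 using these prescribed values, and take a fixed hypothesis if the feasible set is empty. Define the $e_i$ from these hypotheses.

The hypotheses that follow the retirement of $i$ now depend only on the training streams and on the probe samples of indices that retire strictly later or never. Reveal the training streams and the probe samples of the indices that never retire. Then reveal the remaining probe samples in *reverse* order of retirement, breaking ties arbitrarily.

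When the sample of $i$ is about to be revealed, the function

$$
z\mapsto\frac1S\sum_{j'>j}\ell(h_{t,j'},z)\in[0,1]
$$

is already determined. So is $e_{i'}$ for every previously revealed retired index $i'$. Hoeffding's inequality bounds the conditional probability of $e_i>\gamma$ by $e^{-2n\gamma^2}$. Hence all marked indices have $e_i>\gamma$ with probability at most

$$
e^{-2n\gamma^2R/4}=e^{-nR^3\alpha^2/2}\le e^{-8B}.
$$

On the event in the statement, Lemma B.1 shows that the actual run follows some marked schedule whose marked indices all have $e_i>\gamma$. A union bound gives probability at most $e^{B/4-8B}\le e^{-\Lambda}$. ∎

### B.3 Proof of Theorem 4.2

The test in Step 1 limits the number of examples to $2kn+2B/\alpha^2+2kT$ on every run. By (2), this has the stated order.

By (3), (5) and Lemma B.2, with probability at least $1-\delta$ the event $\mathcal E$ holds and, if $\gamma<1$, fewer than $R/4$ retired indices have $e_i>\gamma$. Assume this from now on.

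**At least half of the rounds are accepted.** If $\gamma\ge1$, then $Y_i\le S\le\theta$ always, and every round is accepted. Suppose $\gamma<1$.

Let $A_t$ and $A_{t+1}$ be the active sets at the start and end of round $t$. Define

$$
\Phi_t=\max_{\mathcal V_t}\Psi_{A_t},\qquad \Phi_t'=\max_{\mathcal V_t}\Psi_{A_{t+1}},\qquad\Delta_t=\Phi_t-\Phi_t' .
$$

The feasible sets and active sets shrink, so $0\le\Phi_{t+1}\le\Phi_t'\le\Phi_t$. Moreover,

$$
[\tilde g_i]_+\le[g_i]_++[\tilde L_i-L_i-\alpha]_+ ,
$$

so (E1) and (E2) give $\Phi_1\le4B$. It follows that $\sum_t\Delta_t\le4B$. By (2), at most $4B/(n\gamma^2)\le R/4$ rounds have $\Delta_t>n\gamma^2$.

Consequently, in at least $R/2$ rounds we have both $\Delta_t\le n\gamma^2$ and $e_i\le\gamma$ for every index retiring in that round. Fix such a round. We bound the final value of $Y_i$ in three cases.

*Case 1: $i\in A_{t+1}$.* The index did not retire, so $Y_i<2\theta$.

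*Case 2: $i\notin A_t$.* Here $n_i\ge Rn$. By (E1) and (2), $g_i(h_{t,j})\le\sqrt{B/(Rn)}\le\gamma$ for every $j$. By (E4), $Y_i\le S\gamma+\theta=2\theta$.

*Case 3: $i$ retires at step $j$ of this round.* Consider a later step $j'$ of the round, with active set $A$ and maximizer $h=h_{t,j'}$. Since $A_{t+1}\subseteq A\subseteq A_t\setminus\{i\}$,

$$
\Phi_t'+n[\tilde g_i(h)]_+^2\le\Psi_A(h)+n[\tilde g_i(h)]_+^2\le\Psi_{A_t}(h)\le\Phi_t .
$$

Thus $\tilde g_i(h)\le\sqrt{\Delta_t/n}\le\gamma$. Using $g_i=\tilde g_i+\alpha+L_i-\tilde L_i$, we get

$$
\sum_{j'>j}g_i(h_{t,j'})\le S(\gamma+\alpha+e_i)\le3\theta .
$$

At retirement $Y_i\le2\theta+1$. By (E4) and $\theta\ge1$, its final value is at most $2\theta+1+3\theta+\theta\le7\theta$.

The round is therefore accepted.

**Error of the output.** Fix $i$ and one of its epochs. Just before the epoch's last round, $G_i<2\theta$. By (E4), the sum of $g_i(h_{t,j})$ over the epoch's earlier rounds is at most $3\theta$. The last round was accepted, so by (E4) it contributes at most $8\theta$. Each epoch thus contributes at most $11\theta$.

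The output averages at least $T/2$ hypotheses. Lemma B.1 now gives

$$
L_i(\pi)\le v_i+2\alpha+\frac{11\theta\log_2(2d+2)}{T/2}\le v_i+24\alpha\log_2(2d+2)\le v_i+\epsilon/4 .\qquad∎
$$

### B.4 Proofs of Theorems 4.3 and 5.1

Let $Q=\lceil\log_2(2/\epsilon)\rceil+1$. A trial value $v$ means $v_i=v$ for all $i$ in problem (1). In problem (4) it means $v_1=v$, with the other targets as given. Write $v^*$ for the optimal value of the problem at hand.

If $r<Q$, request $O((d+\ln(k/\delta))/\epsilon^2)$ examples from each distribution in one round. By the VC inequality, all empirical errors are within $\epsilon/2$ of the true errors with probability at least $1-\delta$. Solve the empirical problem, relaxing the constraints of (4) by $\epsilon/2$. This has the required accuracy. It meets the sample bound because $r$ is logarithmic in $1/\epsilon$.

Otherwise, put $R=\min\{\lfloor r/Q\rfloor,\lceil1/\alpha\rceil\}$. A trial runs SHARE on fresh data with confidence parameter $\delta/(2Q)$. It then estimates each $L_i(\pi)$ within $\epsilon/8$, using $O(\epsilon^{-2}\ln(kQ/\delta))$ further examples per distribution that were included in its first request. The trial *passes* if SHARE did not abort and every estimate is at most $v_i+3\epsilon/8$.

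With probability at least $1-\delta$, the following hold in all of $Q$ trials:

- Every trial with attainable targets passes. This includes $v=1$ and every $v>v^*$.
- Every passing mixture satisfies $L_i(\pi)\le v_i+\epsilon/2$ for all $i$.

First try $v=1$. Then bisect $[0,1]$ for $Q-1$ steps, lowering the upper endpoint after a pass and raising the lower endpoint after a failure. The lower endpoint never exceeds $v^*$, so the final upper endpoint is at most $v^*+\epsilon/2$. The mixture from its trial has the required accuracy.

At most $QR\le r$ rounds are used. Either $R\ge r/(2Q)$ or $R\alpha\ge1$, so Theorem 4.2 gives the first sample bound. If $r\ge Q\lceil1/\alpha\rceil$, then $R\alpha\ge1$, which gives the second. ∎

## C Analysis of the Lower Bound

### C.1 The Instance

Set

$$
m=2r,\quad K=\lfloor k/m\rfloor,\quad b=\lfloor d/m\rfloor,\quad\beta=16m\epsilon,\quad n_0=\frac b{8\beta^2},\quad\eta=e^{-b/5}.
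$$

The assumptions of Theorem 4.4 give $\beta\le1$, $K\ge1$ and $b\ge30r^2$. In particular $m\eta\le1/100$.

The domain consists of two points $\star,\circ$ and the *blocks* $\mathcal X_j=\{j\}\times\mathbb F_2^{jb}$ for $j\in[m]$. For a secret $w=(w_1,\dots,w_m)\in(\mathbb F_2^b)^m$, define

$$
h_w(\star)=h_w(\circ)=1,\qquad h_w(j,x)=(-1)^{\langle x,(w_1,\dots,w_j)\rangle}.
$$

The class $\mathcal H=\{h_w\}$ has at most $2^d$ members.

Let $U_\star$ be the point mass at $(\star,1)$, and let $U_\circ$ give the point $\circ$ a fair label. Under $U_j^+$, $U_j^-$ and $U_j^0$, the point $x$ is uniform on $\mathcal X_j$ and its label has mean $\beta h_w(x)$, $-\beta h_w(x)$ and $0$, respectively.

Arrange the distributions in $m$ *layers*, each containing one *special* distribution.

- Layer 1 contains only its special distribution, $\frac{2-\beta}4U_\star+\frac{1+\beta}4U_\circ+\frac14U_1^+$.
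- Layer $j\ge2$ contains $K$ distributions. The special one has position $I_j\in[K]$ and equals $\frac12U_\star+\frac14U_{j-1}^-+\frac14U_j^+$. The others equal $\frac12U_\star+\frac14U_{j-1}^0+\frac14U_j^0$.

Any remaining distributions equal $U_\star$. Draw $w$ and $I=(I_2,\dots,I_m)$ independently and uniformly.

Describe the learner's output by its mean prediction $f$, with values in $[-1,1]$. Put $c_0=1$ and $c_j=\mathbb E_{x\sim\mathrm{Unif}(\mathcal X_j)}[f(x)h_w(x)]$. The error of $f$ on the special distribution of layer $j$ is at least

$$
\frac14+\frac\beta8(c_{j-1}-c_j).
$$

The hypothesis $h_w$ has error at most $1/4$ on every distribution. Summing over the layers, a successful output has $\beta(1-c_m)/8\le m\epsilon$, that is, $c_m\ge1/2$.

By Parseval's identity, at most four parities on $\mathcal X_m$ have correlation at least $1/2$ with $f$. Call the set of their secrets $W(f)$. Then

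$$
\text{success implies } w\in W(f),\qquad |W(f)|\le4. \tag{6}
$$

### C.2 Blocks with Few Examples Look Like Noise

Let $N_l^t$ be the number of examples requested from the special distribution of layer $l$ in rounds $1,\dots,t$. Block $j$ is *exposed* at round $t$ if

$$
\sum_{l=j}^qN_l^t>(q-j+1)n_0\quad\text{for some }q\in\{j,\dots,m\}. \tag{7}
$$

Let $\sigma_j$ be the first such round, or $\infty$ if there is none. Let $I'$ be an independent copy of $I$ that plays no part in the instance. Define $\sigma_j'$ from the same requests, using the positions $I'$ in place of $I$.

The *record before round $\sigma$* consists of $I$, $I'$, the learner's seed and the examples from rounds $t<\sigma$. It determines the requests in all rounds $t\le\sigma$. For $\sigma=\infty$, it contains all the examples.

For $0\le p\le m$, let $P_p$ be the law of the experiment in which $U_l^\pm$ is replaced by $U_l^0$ for every $l>p$. The real experiment is $P_m$.

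**Lemma C.1.** For $1\le j\le p\le m$, the laws of the record before round $\sigma_j$ under $P_p$ and $P_{j-1}$ have total variation distance at most $\eta$. Also,

$$
P_m[\text{success},\ \sigma_j=\infty]\le2\eta .
$$

*Proof.* Condition on $I$, $I'$, the seed and $w_1,\dots,w_{j-1}$. For a fixed completion $w$, the likelihood ratio of the record under $P_p$ relative to $P_{j-1}$ is

$$
Z_w=\prod\big(1\pm\beta yh_w(x)\big).
$$

The product runs over the recorded examples from special distributions that lie in blocks $j,\dots,p$. Each sign is that of the component $U_l^\pm$ to which the example belongs.

Let $w,w'$ be two completions that agree on exactly $a\ge0$ initial components among $w_j,w_{j+1},\dots,w_m$. Reveal the examples one at a time under $P_{j-1}$. Distinct parities are orthogonal. Hence a special example in block $l\in\{j,\dots,p\}$ multiplies $Z_wZ_{w'}$ by a factor with conditional mean $1+\beta^2$ if $l<j+a$, and $1$ otherwise.

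For $a\ge1$, only the special distributions of layers $j,\dots,\min\{j+a,m\}$ can produce examples of the first kind. Before round $\sigma_j$, they supply at most $(a+1)n_0\le2an_0$ examples. Dividing the running product by $1+\beta^2$ for each example from these distributions gives a supermartingale. Therefore

$$
\mathbb E_{j-1}[Z_wZ_{w'}]\le e^{2an_0\beta^2}=e^{ab/4}. \tag{8}
$$

For $a=0$ the expectation is $1$.

Two independent uniform completions agree on their first $a$ components with probability $2^{-ab}$. Since $e^{1/4}/2\le e^{-2/5}$, the chi-square divergence between the two laws is

$$
\mathbb E_{j-1}\big[(\mathbb E_wZ_w)^2\big]-1\le\sum_{a\ge1}e^{-2ab/5}\le2\eta^2 .
$$

Total variation distance is at most half the square root of this quantity. This proves the first claim.

For the second, take $p=m$ and $a=m-j+1$. Under $P_{j-1}$, the output is independent of $w_j,\dots,w_m$. Thus $w\in W(f)$ has probability at most $4\cdot2^{-ab}$. By (6), Cauchy–Schwarz and (8) with $w'=w$,

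$$
P_m[\text{success},\ \sigma_j=\infty]\le\mathbb E_{j-1}\big[Z_w\mathbf 1\{w\in W(f),\ \sigma_j=\infty\}\big]\le\sqrt{4e^{ab/4}2^{-ab}}\le2\eta .\qquad∎
$$

### C.3 Blocks Are Usually Exposed One at a Time

For $1\le p<m$, put

$$
\tau_p=\max_{j\le p}\sigma_j,\qquad E_p=\big\{\sigma_{p+1}\le\min\{\tau_p,r\}\big\}.
$$

The event $E_p$ says that exposing block $p+1$ takes no additional round.

**Lemma C.2.** We have $P_m[E_p]\le2P_m[\sigma_{p+1}'\le r]+6m\eta$.

*Proof.* Let $G$ be any event determined by the record before round $\tau_p$. Partition $G$ according to the smallest $j\le p$ with $\sigma_j=\tau_p$. The $j$-th part is determined by the record before round $\sigma_j$. By Lemma C.1, its probabilities under $P_m$ and $P_{p-1}$ are both within $\eta$ of its probability under $P_{j-1}$. Hence

$$
|P_m[G]-P_{p-1}[G]|\le2m\eta. \tag{9}
$$

This applies to $E_p$ and to $E_p'=\{\sigma_{p+1}'\le\min\{\tau_p,r\}\}$.

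Define $\bar\tau$ in the same way as $\tau_p$, but allow only $q\le p$ in (7). Then

$$
\min\{\bar\tau,\sigma_{p+1}\}\le\tau_p\le\bar\tau. \tag{10}
$$

The right inequality is immediate. For the left one, suppose an interval $\{j,\dots,q\}$ with $j\le p<q$ satisfies (7). Then at least one of $\{j,\dots,p\}$ and $\{p+1,\dots,q\}$ does too.

Under $P_{p-1}$, the special distribution in each layer $l\ge p+1$ equals the other distributions of that layer. Exchanging $(I_l)_{l>p}$ with $(I_l')_{l>p}$ therefore preserves the joint law. It leaves the requests and $\bar\tau$ unchanged, and it exchanges $\sigma_{p+1}$ with $\sigma'_{p+1}$. With (10), this gives

$$
\begin{aligned}
P_{p-1}[E_p]&\le P_{p-1}\big[\min\{\sigma_{p+1},\sigma'_{p+1}\}\le\min\{\bar\tau,r\}\big]\\
&\le2P_{p-1}\big[\sigma'_{p+1}\le\min\{\sigma_{p+1},\bar\tau,r\}\big]\le2P_{p-1}[E_p'].
\end{aligned}
$$

Apply (9) to both $E_p$ and $E_p'$, and note that $E'_p$ implies $\sigma'_{p+1}\le r$. ∎

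### C.4 Proofs of Theorem 4.4 and Corollary 4.5

*Proof of Theorem 4.4.* Let $N_l'$ be the total number of examples requested at position $I_l'$ of layer $l$. We claim that

$$
\#\{j\ge2:\sigma_j'\le r\}\le\frac1{n_0}\sum_{l=2}^mN_l'.
$$

To see this, take the smallest such $j$ and an interval witnessing its exposure. Then repeat to the right of that interval. The chosen intervals are disjoint and cover all such $j$. The length of each is at most its sum divided by $n_0$, which proves the claim.

Since $I'$ is independent of the real run, $\mathbb E_m\sum_lN_l'\le N/K$. Summing Lemma C.2 over $p$ gives

$$
\sum_{p=1}^{m-1}P_m[E_p]\le\frac{2N}{Kn_0}+6m^2\eta. \tag{11}
$$

On the other hand, the learner succeeds with probability at least $2/3$. By Lemma C.1, all $\sigma_j$ are at most $r$ with probability at least $2/3-2m\eta$. On this event their running maximum increases at most $r-1$ times, so at least $m-r=r$ of the events $E_p$ occur. Combining this with (11) and $m\eta\le1/100$,

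$$
\frac{2N}{Kn_0}\ge r\Big(\frac23-\frac2{100}\Big)-\frac{12r}{100}\ge\frac r2 .
$$

Finally, $K\ge k/(4r)$, $b\ge d/(4r)$ and $\beta=32r\epsilon$. Therefore

$$
N\ge\frac{rKb}{32\beta^2}\ge2^{-19}\frac{dk}{r^3\epsilon^2}.\qquad∎
$$

*Proof of Corollary 4.5.* The upper bounds follow from Theorem 4.3.

For the lower bound in part 1, combine Theorem 4.4 with the bound $\Omega((d+k)/\epsilon^2)$ stated in Section 3. If $d<60r^3$ or $k<2r$, then $dk/r^3\le60(d+k)$, and the latter bound alone suffices.

For part 2, there is nothing to prove if $r>1/(32\epsilon)$ or $60r^3>\min\{d,k\}$. Otherwise Theorem 4.4 gives $2^{-19}dk/r^3\le\kappa(d+k)$, and hence $r^3\ge2^{-20}\min\{d,k\}/\kappa$. ∎
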